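\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\DeclareMathOperator{\cp}{Cap}

\begin{document}

\title{\bfseries Reciprocal Opinion Dynamics with a Common Fractional-Order Memory: A Wiener Criterion for Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memoryless agents who average reciprocally, with self-weights bounded below, always converge. They are guaranteed to agree exactly when the pairs with infinite total interaction form a connected graph. We determine what replaces this classical theorem under the fractional-order memory of Jiang, Su, Ren and Yu. We treat finitely many agents with a common order $\alpha\in(0,1)$, arbitrary time-varying cut-balanced weights, and self-weights and memory gains bounded below. Opinions may fail to converge, but they always converge in Ces\`aro mean. Consensus is reached from every starting time and history if and only if the pairs that pass a Wiener test, a divergent series of capacities on the time axis, form a connected graph. For instance, two agents who average only when the time is a perfect square are guaranteed to agree if and only if $\alpha\ge1/2$. A second explicit condition is necessary and sufficient for all solutions to converge. For an arbitrary common memory kernel, the classical convergence theorem survives if and only if the kernel has finite mean. The results apply to the fractional Hegselmann-Krause model with any undirected meeting schedule, in every dimension and norm.
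\end{abstract}

\textbf{Keywords}: Memory, Fractional-Order, Consensus, Time-Varying Networks, Wiener Test, Hegselmann-Krause Model

\section{Introduction}

Many models of opinion formation, from that of DeGroot \cite{DeGroot} to the Hegselmann-Krause (HK) model \cite{HK}, describe agents who repeatedly average one another's opinions. For changing networks, much of their analysis rests on one theorem. Suppose that influence is reciprocal and that the weight of each agent on itself is bounded below. Then every opinion converges. Moreover, consensus is reached from every starting time and state if and only if the pairs with infinite total interaction weight form a connected graph. Moreau \cite{Moreau}, Lorenz \cite{Lorenz} and Blondel et al.\ \cite{BHOT} established this for bidirectional networks, and \cite{BHOT} also treats bounded delays. Hendrickx and Tsitsiklis \cite{HT}, Touri and Nedi\'c \cite{TN} and Bolouki and Malham\'e \cite{BM} extended it to cut-balanced weights; see \cite{PCC} for a survey. The theorem asks nothing about when interactions occur, which is why it can be used when the network depends on the opinions.

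Jiang, Su, Ren and Yu \cite{JSRY} proposed an HK model in which each agent also averages over its entire past, with power-law weights taken from a fractional difference. In contrast to earlier fractional HK models \cite{MW}, their weights are normalized at every step. They consider scalar opinions when all pairs can communicate at all times, and obtain consensus when all agents start as neighbors. They point to broader consensus conditions, other networks and higher dimensions as further directions. This raises a basic question: \emph{which patterns of communication bring agents with long memory to agreement?}

Existing work on memory does not settle it. For fractional multi-agent systems, exact criteria are known on fixed graphs and sufficient conditions on switching graphs \cite{Cao,Chen}. Chu and Porter \cite{CP} give sufficient conditions for consensus when memory comes from waiting times. Pignotti and Wang \cite{PW} prove consensus for all-to-all coupling with exponentially fading infinite memory. Lepsveridze and Mossel \cite{LM} find a sharp convergence threshold for a single sequence that averages its own past. We know of no necessary and sufficient condition for power-law memory on general time-varying reciprocal networks.

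This paper provides one. We assume cut-balanced weights, a memory kernel common to all agents, and positive lower bounds on self-weights and memory gains. For the kernel of order $\alpha\in(0,1)$ used in \cite{JSRY}, we prove the following.
\begin{itemize}
\item Every opinion converges in Ces\`aro mean, however the network varies (Theorem \ref{thm:mean}).
\item Two agents have the same limit for every starting time and history if and only if a path of \emph{massive} pairs joins them. A pair is massive if an explicit series of capacities of its weights diverges. All solutions reach consensus, in the ordinary sense, if and only if the massive pairs form a connected graph (Theorem \ref{thm:consensus}).
\item All solutions converge if and only if a fractional sum of the recent weights between different components of this graph tends to zero (Theorem \ref{thm:conv}).
\end{itemize}
The same proofs cover every kernel with finite mean, and so contain the memoryless theorem. They also show where that theorem stops being true.
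\begin{itemize}
\item For an arbitrary common kernel, our assumptions guarantee convergence if and only if the kernel has finite mean (Theorem \ref{thm:dichotomy}).
\item With fractional memory, the timing of meetings matters. Order $k^{1-\alpha}$ regularly spread meetings up to time $k$ guarantee that two agents agree, whereas order $k/(\log k)^\lambda$ meetings held in bursts need not when $\lambda>1/(1-\alpha)$ (Section \ref{sec:ex}).
\end{itemize}

The criterion is modeled on Wiener's test for random walks, due to It\^o and McKean \cite{IM}; see \cite{BC} for heavy-tailed walks. Our first-entrance estimate follows Benjamini, Pemantle and Peres \cite{BPP}. The idea of sorting the opinions comes from \cite{HT,BM}, and the quantity we bound is a weighted relative of Chazelle's total $1$-energy \cite{Chazelle}. The memory operator is a discrete counterpart of the censored fractional derivative of Du, Toniazzi and Xu \cite{DTX}, whose decomposition at resurrection times has an analogue in (\ref{eq:resolvent}). The two main new steps are a Green function estimate that is uniform over all networks and gains, and a triangular system of inequalities for the sorted opinions that remains valid under memory. No theorem of \cite{JSRY} is used.

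Section 2 sets up the model and the capacities. Section 3 proves the criteria and applies them to bounded confidence. Section 4 works out examples, and Section 5 concludes.

\section{Model}

\subsection{Fractional HK model with a meeting schedule}

Let $\V=\{1,\dots,n\}$. A \emph{kernel} is a sequence $q_m\ge0$, $m\ge2$, with $Q:=\sum_m q_m<1$. The \emph{fractional kernel} of order $\alpha\in(0,1)$ is
\[
q_m=\Big|\binom{\alpha}{m}\Big|,\qquad m\ge2 .
\]
It is decreasing, and $Q=1-\alpha$. For a sequence $y$ write
\[
\mathcal My(k)=\sum_{s=0}^{k-1}q_{k+1-s}\big(y(s)-y(k)\big).
\]
A \emph{meeting schedule} is a family $m_{ij}(k)=m_{ji}(k)\in\{0,1\}$, $i\neq j$. Given a norm on $\mathbb R^d$ and a confidence bound $\epsilon>0$, let
\[
I_i(k)=\{i\}\cup\{j\ne i:\ m_{ij}(k)=1,\ \|x_i(k)-x_j(k)\|\le\epsilon\}
\]
and
\begin{equation}\label{eq:HK}
x_i(k+1)=\frac1{|I_i(k)|}\Big[\sum_{j\in I_i(k)}x_j(k)+\mathcal Mx_i(k)\Big].
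\end{equation}
The model of \cite{JSRY} is the case of the fractional kernel with $d=1$ and $m_{ij}\equiv1$.

\subsection{Reciprocal averaging with memory}

We study the more general scalar system
\begin{equation}\label{eq:sys}
x_i(k+1)=x_i(k)+\sum_{j\ne i}w_{ij}(k)\big(x_j(k)-x_i(k)\big)+c_i(k)\,\mathcal Mx_i(k),
\end{equation}
with weights $w_{ij}(k)\ge0$ and memory gains $c_i(k)$. We assume throughout that there are $\eta\in(0,1)$ and $K\ge1$ such that, for all $k\ge0$:
\begin{itemize}
\item[(A1)] $\eta\le c_i(k)\le1$ and $\sum_{j\ne i}w_{ij}(k)+c_i(k)Q\le1-\eta$ for every $i$;
\item[(A2)] (cut balance) $\sum_{i\in S,\,j\notin S}w_{ij}(k)\le K\sum_{i\in S,\,j\notin S}w_{ji}(k)$ for every $S\subset\V$.
\end{itemize}
Positive weights between different agents may be arbitrarily small. The self-weight is
\[
w_{ii}(k):=1-\sum_{j\ne i}w_{ij}(k)-c_i(k)\sum_{s<k}q_{k+1-s}\ \ge\ \eta .
\]
A \emph{solution} has a starting time $k_0\ge0$ and an arbitrary history $x(0),\dots,x(k_0)$, and obeys (\ref{eq:sys}) for $k\ge k_0$. As in the memoryless theory, allowing all starting times excludes agreement caused by an accident of the first few steps. Each update is a convex combination, so a solution stays in the smallest interval containing its history. We denote the length of that interval by $D$. A solution \emph{reaches consensus} if all $x_i(k)$ converge to the same number.

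Trajectories of (\ref{eq:HK}) are defined in the same way. Along a trajectory, set $c_i(k)=1/|I_i(k)|$, and for $j\neq i$ set $w_{ij}(k)=1/|I_i(k)|$ if $j\in I_i(k)$ and $w_{ij}(k)=0$ otherwise. Each coordinate then solves (\ref{eq:sys}), and (A1) and (A2) hold with $\eta=(1-Q)/(2n)$ and $K=n$.

\subsection{Capacity and the Wiener graph}

Except in Section \ref{sec:dich}, we assume that
\begin{itemize}
\item[(A3)] either $q$ is the fractional kernel of order $\alpha\in(0,1)$, or $\sum_m mq_m<\infty$, in which case we set $\alpha=1$.
\end{itemize}
Put
\[
h(t)=(1+t)^{\alpha-1},\qquad J_N=\{2^N,\dots,2^{N+1}-1\},\qquad Uf(k)=\sum_{k/2\le t<k}h(k-t)f(t).
\]
Since $h$ is nonincreasing, every $f\ge0$ satisfies
\begin{equation}\label{eq:split}
\sum_{t=T}^{k-1}\big(h(k-t)+h(t)\big)f(t)\le Uf(k)+2\sum_{t\ge T}h(t)f(t).
\end{equation}
In Sections 2 and 3, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n,\eta,K$ and $q$.

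\begin{defn}
Let $w$ be a sequence in $[0,1]$. For a finitely supported $\nu\ge0$ that vanishes wherever $w$ does, let
\[
\En_w(\nu)=\sum_{s,t}h(|s-t|)\nu(s)\nu(t)+\sum_{t:\,w(t)>0}\frac{\nu(t)^2}{w(t)} .
\]
Let $\cp_N(w)$ be the reciprocal of the minimum of $\En_w$ over probability vectors on $\{t\in J_N:w(t)>0\}$, and $0$ if this set is empty. We call $w$ \emph{massive} if
\begin{equation}\label{eq:wiener}
\sum_{N\ge0}2^{-N(1-\alpha)}\cp_N(w)=\infty .
\end{equation}
The \emph{Wiener graph} $\W$ of (\ref{eq:sys}) is the undirected graph on $\V$ in which $i\ne j$ are adjacent if $w_{ij}$ or $w_{ji}$ is massive.
\end{defn}

When $w$ is the indicator of a set of meeting times, the second term of $\En_w$ repeats the diagonal of the first. Then $\cp_N(w)$ is, within a factor $2$, the discrete Riesz capacity of the meeting times in $J_N$.

\begin{prop}\label{prop:cap}
(a) If $w$ is massive and $w\le Cw'$ for some constant $C$, then $w'$ is massive.

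(b) If $w$ is massive, then $\sum_th(t)w(t)=\infty$. The converse holds if $\alpha=1$ or if $Uw$ is bounded.
\end{prop}

\begin{proof}
Part (a) follows from $\En_{w'}\le\max(1,C)\En_w$. For (b), let $W_N=\sum_{t\in J_N}w(t)$, and ignore blocks with $W_N=0$. The Cauchy-Schwarz inequality gives $\sum\nu^2/w\ge1/W_N$, so $\cp_N(w)\le W_N$. Conversely, the vector $\nu=w/W_N$ on $J_N$ has energy $1+1/W_N$ if $\alpha=1$. In all cases its energy is at most $(2+2\sup Uw)/W_N$.
\end{proof}

\section{Dynamical properties of the model}

\subsection{Influence of the Past}

The \emph{backward walk} of (\ref{eq:sys}) is a Markov chain on pairs (agent, time). From $(i,t+1)$ it moves to $(j,t)$ with probability $w_{ij}(t)$ for $j\in\V$, and to $(i,s)$ with probability $c_i(t)q_{t+1-s}$ for $0\le s<t$. It ends at time $0$. Let $\tau_T$ be the first time coordinate $\le T$ that it visits. The value of a solution along the walk is a martingale until the walk reaches $\tau_{k_0}$. Let $G_i(k,t)$ be the probability that the walk from $(i,k)$ visits time $t$.

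\begin{thm}[Green Function]\label{thm:green}
For all $i\in\V$ and $0\le t\le k$,
\[
G_i(k,t)\asymp h(k-t)+h(t).
\]
\end{thm}

\begin{proof}
Fix $(i,k)$. Write $g(t)=G_i(k,t)$, with $g(t)=0$ for $t>k$. Put $\varphi(0)=1$ and
\[
\varphi(s)=\sum_jc_j(s-1)\,\Pp\big(\text{the walk visits }(j,s)\big)\quad(s\ge1),\qquad R(m)=\sum_{l>m}q_l\quad(m\ge1).
\]
Then $\eta g\le\varphi\le g$. The walk either visits time $t$ or jumps over it exactly once. Hence, for every kernel,
\begin{equation}\label{eq:flux}
g(t)+\sum_{s=t+1}^k\varphi(s)\big(R(s-t)-R(s)\big)=1,\qquad0\le t\le k .
\end{equation}

Suppose that $q$ has finite mean. Choose $L$ with $\sum_{m>L}R(m)\le1/2$. By (\ref{eq:flux}), $g(s)\ge1/(2L+2)$ for some $s\in[t,t+L]$. A step of length one always has probability at least $\eta$. So $1\ge g(t)\ge\eta^L/(2L+2)$, as required. From now on $q$ is fractional.

\emph{Step 1: removing the gains.} Set $R(0)=1$. Then $\sum_mR(m)z^m=(1-z)^{\alpha-1}$. Define $u$ and $b$ by
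\[
\sum_mu(m)z^m=(1-z)^{-\alpha},\qquad\sum_mb(m)z^m=1-(1-z)^{1-\alpha}.
\]
We have $b\ge0$, $b(0)=0$ and $\sum b=1$. The asymptotics of binomial coefficients give $q_m\asymp m^{-1-\alpha}$, $R(m)\asymp(1+m)^{-\alpha}$, $u\asymp h$, and $b(m)\asymp m^{\alpha-2}$ for $m\ge1$.

Write $(a\star f)(t)=\sum_{s=t}^ka(s-t)f(s)$, which is ordinary convolution in the variable $k-t$. Let $\psi=g-\varphi$. Let $\rho(k)=1$ and $\rho(s)=\varphi(s+1)R(s+1)$ for $s<k$. Then (\ref{eq:flux}) reads $\psi+R\star\varphi=\mathbf 1\star\rho$. Convolving with the coefficients of $(1-z)^{1-\alpha}$ gives
\begin{equation}\label{eq:resolvent}
g=u\star\rho+b\star\psi,\qquad0\le\psi\le(1-\eta)g .
\end{equation}
Let $v$ solve $v=u+(1-\eta)\,b*v$, where $*$ is convolution on the nonnegative integers. Downward induction on $t$ in (\ref{eq:resolvent}) gives $u\star\rho\le g\le v\star\rho$.

We claim that $v\lesssim h$. Consider $(b*h)(m)/h(m)=\sum_{l\le m}b(l)h(m-l)/h(m)$. The sum over $l\le m/2$ tends to $1$ by dominated convergence, and the rest is $O(m^{\alpha-1})$. So there is $m_0$ with $(1-\eta)(b*h)(m)\le(1-\eta/2)h(m)$ for $m\ge m_0$. Choose $C$ with $v\le Ch$ below $m_0$ and $u\le C\eta h/2$ everywhere. Induction gives $v\le Ch$. Therefore $g\asymp h\star\rho$, that is,
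\begin{equation}\label{eq:self}
g(t)\asymp h(k-t)+\sum_{s=t+1}^kh(s-t)\,s^{-\alpha}g(s).
\end{equation}

\emph{Step 2: the upper bound.} For $1\le t<s\le2t$ we have $R(s-t)-R(s)\ge tq_{2t}\gtrsim t^{-\alpha}$. Thus (\ref{eq:flux}) gives $\sum_{t<s\le2t}g(s)\lesssim t^\alpha$. Summing over dyadic blocks,
\begin{equation}\label{eq:Lambda}
\Lambda(t):=\sum_{s>t}\frac{g(s)}s\lesssim t^{\alpha-1},\qquad t\ge1 .
\end{equation}
Let $B=\max_{t\le k}g(t)/(h(k-t)+h(t))$. Take $\theta\in(0,1)$ and $t\ge1/\theta$. The terms of (\ref{eq:self}) with $s-t>\theta t$ sum to at most $C_\theta\Lambda(t)$. The other terms sum to at most
\[
Bt^{-\alpha}\sum_{1\le l\le\min(\theta t,\,k-t)}h(l)\big(h(k-t-l)+h(t)\big)\lesssim B\theta^\alpha\big(h(k-t)+h(t)\big).
\]
Here we used $\sum_{1\le l\le\min(L,m)}h(l)h(m-l)\lesssim L^\alpha h(m)$ for $L\ge1$. To see this, note that $h(m-l)\le2h(m)$ for $l\le m/2$, while terms with $l>m/2$ occur only if $m<2L$ and have $h(l)\le2h(m)$.

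For $t<1/\theta$ we use $g(t)\le1$. Altogether $B\le C'_\theta+C\theta^\alpha B$, with $C$ independent of $\theta$. Choosing $C\theta^\alpha\le1/2$ gives $B\lesssim1$.

\emph{Step 3: the lower bound.} By (\ref{eq:self}), $g(t)\gtrsim h(k-t)+\Lambda(t)$. This suffices if $k\le2t$, and $g(0)=1$. So let $1\le t<k/2$, and add the identities (\ref{eq:flux}) at the times $t+1,\dots,2t$, using $\varphi\le g$. The total coefficient of $g(s)$ is $\lesssim t^{1-\alpha}$ for $t<s\le4t$, and $\lesssim t^2s^{-1-\alpha}$ for $s>4t$. In both cases it is $\lesssim t^{2-\alpha}/s$. Hence $t\lesssim t^{2-\alpha}\Lambda(t)$, and so $\Lambda(t)\gtrsim h(t)$.
\end{proof}

We record two more facts about the walk. First, summing over all jumps from a time above $T$ to a time below $T_0$ gives, for any starting time $k\ge T\ge T_0$,
\begin{equation}\label{eq:over}
\Pp(\tau_T<T_0)\le T_0R(T-T_0+1).
\end{equation}
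Second, suppose that a scalar sequence satisfies
\begin{equation}\label{eq:scalar}
y(t+1)=y(t)+c(t)\mathcal My(t)+e(t),\qquad t\ge T,
\end{equation}
where each $c(t)$ is one of the gains $c_i(t)$. The one-agent system with gain $c$ satisfies (A1). Using its walk from time $k\ge T$ and its Green function $G$, induction on $k$ gives
\begin{equation}\label{eq:duhamel}
y(k)=\E\,y(\tau_T)+\sum_{t=T}^{k-1}G(k,t+1)e(t),\qquad G(k,t+1)\asymp h(k-t)+h(t).
\end{equation}
The constants do not depend on the sequence $c$. This is what allows us to compare equations with different gains.

\subsection{Dissipation of Disagreement}

For a solution $x$, let
\[
F(t)=\sum_{i\ne j}w_{ij}(t)\,|x_i(t)-x_j(t)| .
\]

\begin{thm}[Dissipation]\label{thm:diss}
Every solution satisfies $\sum_{t\ge k_0}h(t)F(t)\lesssim D$. If the solution converges, then $UF(k)\to0$.
\end{thm}

Let $y_1(t)\ge\dots\ge y_n(t)$ be the opinions at time $t$ in decreasing order. The next lemma says that any upward push on $y_r$ is controlled by the pushes on the higher ranks.

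\begin{lem}\label{lem:sort}
For $t\ge k_0$, each $y_r$ satisfies an equation (\ref{eq:scalar}) with $e=P_r^+-P_r^-$, where $P_r^\pm\ge0$ and
\[
P_r^+(t)\lesssim\sum_{l<r}\big(P_l^+(t)+P_l^-(t)\big),\qquad F(t)\lesssim\sum_{r}\big(P_r^+(t)+P_r^-(t)\big).
\]
In particular $P_1^+=0$.
\end{lem}

\begin{proof}
Fix $t$, and relabel the agents so that $x_r(t+1)=y_r(t+1)$ for all $r$. An omitted time argument is $t$. The equation of agent $r$ becomes (\ref{eq:scalar}) for $y_r$, with $c=c_r$ and $e=P_r^+-P_r^-$, where
\[
P_r^\pm=\sum_{j=1}^nw_{rj}(x_j-y_r)_\pm+c_r\sum_{s<t}q_{t+1-s}\big(x_r(s)-y_r(s)\big)_\pm .
\]
The bound on $F$ follows from $|x_j-x_r|\le|x_j-y_r|+|x_r-y_r|$ and $w_{rr}\ge\eta$.

At any time $s$, the sum of $r$ of the opinions is at most $y_1(s)+\dots+y_r(s)$. Applying this to the agents $1,\dots,r-1,j$ gives
\begin{equation}\label{eq:major}
\big(x_j(s)-y_r(s)\big)_+\le\sum_{l<r}\big(x_l(s)-y_l(s)\big)_-\qquad\text{for }j\ge r .
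\end{equation}
Since $c_l\ge\eta$ and $w_{ll}\ge\eta$, the memory terms of $P_r^+$ and its terms with $j\ge r$ total at most $\eta^{-1}\sum_{l<r}P_l^-$.

For $j<r$ we have
\[
w_{rj}(x_j-y_r)_+\le(x_j-y_j)_++\sum_{m=j}^{r-1}w_{rj}(y_m-y_{m+1}),
\]
and $(x_j-y_j)_+\le\eta^{-1}P_j^+$. For $j\le m<r$, (A2) gives $w_{rj}\le K\sum_{a\le m<b}w_{ab}$. Finally, for $a\le m<b$,
\[
w_{ab}(y_m-y_{m+1})\le w_{ab}(x_b-y_a)_-+(x_b-y_{m+1})_+\le P_a^-+\eta^{-1}\sum_{l\le m}P_l^-,
\]
by (\ref{eq:major}) with $m+1$ in place of $r$. Only ranks $l<r$ occur in these bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diss}]
Fix $k>T\ge k_0$, and write $\langle f\rangle=\sum_{t=T}^{k-1}(h(k-t)+h(t))f(t)$. Let $\omega=\max_r|y_r(k)-\E y_r(\tau_T)|$, where each rank uses its own one-agent walk. By (\ref{eq:duhamel}), $\langle P_r^-\rangle\lesssim\langle P_r^+\rangle+\omega$. Lemma \ref{lem:sort} and induction on $r$ give $\langle P_r^\pm\rangle\lesssim\omega$. Hence
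\[
\langle F\rangle\lesssim\omega\le D .
\]
Taking $T=k_0$ and $k\to\infty$ proves the first claim. If $x$ converges, so does each $y_r$. Take $T=\lceil k/2\rceil$. Then $\omega\to0$ by (\ref{eq:over}), and $UF(k)\le\langle F\rangle$.
\end{proof}

\subsection{Convergence in Mean}

\begin{thm}[Convergence in Mean]\label{thm:mean}
Assume (A1)--(A3). For every solution and every agent $i$ there is a number $x_i^*$ such that
\[
\lim_{k\to\infty}\frac1k\sum_{t<k}|x_i(t)-x_i^*|=0 .
\]
Moreover, for a constant $C$,
\begin{equation}\label{eq:fine}
|x_i(k)-x_i^*|\le C\,UF(k)+o(1).
\end{equation}
\end{thm}

We call $x_i^*$ the \emph{mean limit}. The proof uses a maximum principle, which will later turn mean limits into ordinary ones. Call a nonempty set $S\subset\V$ \emph{asymptotically closed} if
\[
\lim_{T\to\infty}\ \limsup_{k\to\infty}\ \max_{i\in S}\ \Pp_{(i,k)}\big(\text{the walk leaves $S$ before or on reaching }\tau_T\big)=0 .
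\]
The set $\V$ always has this property.

\begin{lem}\label{lem:max}
Let $x$ be a solution, let $S$ be asymptotically closed, and let $M=\limsup_k\max_{i\in S}x_i(k)$. For every $\delta>0$, the set $A=\{t:\max_{i\in S}x_i(t)\le M-\delta\}$ has density zero. Consequently:
\begin{itemize}
\item[(a)] every solution of a one-agent system converges;
\item[(b)] if the agents of $S$ have a common mean limit, their opinions converge to it.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that $A$ does not have density zero. Then there are $\beta>0$ and arbitrarily large $T$ for which $A_T=A\cap(T,2T]$ has at least $\beta T$ elements. By Theorem \ref{thm:green}, the expected number of visits to $A_T$ is $\gtrsim\beta T^\alpha$ from any time $k\ge2T$. It is $\lesssim T^\alpha$ from any state with time in $A_T$. So a walk from $k\ge2T$ hits $A_T$ with probability at least some $\gamma>0$, independent of $k$ and $T$.

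Let $\xi>0$, and choose $T_0\ge k_0$ with $\max_{i\in S}x_i(t)\le M+\xi$ for $t\ge T_0$. Take $T\ge T_0$ as above. Start the walk at $(i,k)$ with $i\in S$, and stop it when its time lies in $A_T$ or is at most $T$. Optional stopping gives
\[
x_i(k)\le M+\xi-\gamma\delta+(D+\delta)\,\Pp\big(\tau_T<T_0,\text{ or the walk leaves $S$ by }\tau_T\big).
\]
Maximize over $i\in S$, let $k\to\infty$, and then let $T\to\infty$. By (\ref{eq:over}), $M\le M+\xi-\gamma\delta$. This is false for small $\xi$.

For (a), apply the result to $x$ and $-x$. Outside a set of density zero, $x(t)$ exceeds $\limsup x-\delta$ and is less than $\liminf x+\delta$. Hence $\limsup x-\liminf x\le2\delta$. For (b), let $x^*$ be the common mean limit. The set $\{t:\max_{i\in S}x_i(t)\le x^*+\delta\}$ has density one, so $M\le x^*+2\delta$. The same argument applies to $-x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
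Let $\xi_T=\sum_{t\ge T}h(t)F(t)$, which tends to $0$ by Theorem \ref{thm:diss}. We have
\[
2^{-N}\sum_{k\in J_N}UF(k)\lesssim2^{-N(1-\alpha)}\sum_{t\in J_{N-1}\cup J_N}F(t)\lesssim\xi_{2^{N-1}} .
\]
So the Ces\`aro means of $UF$ tend to $0$, and it suffices to prove (\ref{eq:fine}).

The sequence $x_i$ satisfies (\ref{eq:scalar}) with $c=c_i$ and $|e|\le F$. For $T\ge k_0$, let $z_T$ solve the one-agent system with gain $c_i$ and history $x_i(0),\dots,x_i(T)$. By Lemma \ref{lem:max}(a), it converges to some $z_T^*$. By (\ref{eq:duhamel}) and (\ref{eq:split}),
\[
|x_i(k)-z_T(k)|\le C\big(UF(k)+\xi_T\big),\qquad k\ge T .
\]
Since $\liminf UF=0$, we get $|z_T^*-z_{T'}^*|\le C(\xi_T+\xi_{T'})$. Thus $z_T^*$ tends to some $x_i^*$, and
\[
\limsup_{k\to\infty}\big(|x_i(k)-x_i^*|-C\,UF(k)\big)\le C\xi_T+|z_T^*-x_i^*| .
\]
Letting $T\to\infty$ proves (\ref{eq:fine}).
\end{proof}

\subsection{Consensus Criterion}

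We can now state the main result.

\begin{thm}[Wiener Criterion]\label{thm:consensus}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] In every solution, agents in the same component of $\W$ have the same mean limit.
\item[(b)] There is a solution, with history constant in time, in which agents in different components of $\W$ have different mean limits.
\item[(c)] Every solution reaches consensus if and only if $\W$ is connected.
\end{itemize}
\end{thm}

Two lemmas connect capacity with the dynamics, one in each direction.

\begin{lem}\label{lem:thin}
Let $w$ be a sequence in $[0,1]$, let $\delta>0$, and let $f\ge0$ satisfy $\sum_t h(t)f(t)<\infty$. Suppose that $Uf(t)+f(t)/w(t)\ge\delta$ for all large $t$ with $w(t)>0$. Then $w$ is not massive.
\end{lem}

\begin{proof}
Let $N$ be large, with $\cp_N(w)>0$. Let $\nu$ be a minimizing probability vector, let $E=1/\cp_N(w)$, and let $H(t)=\sum_sh(|t-s|)\nu(s)$. By minimality, $H+\nu/w$ is constant on the support of $\nu$. Averaging against $\nu$ shows that the constant is $E$.

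For any $t$, let $t'$ be a nearest point of the support. Then $|t'-s|\le2|t-s|$ for all $s$ in the support, so $H(t)\le2H(t')\le2E$. Therefore
\[
\delta\le\sum_{t:\,\nu(t)>0}\nu(t)\Big(Uf(t)+\frac{f(t)}{w(t)}\Big)\le3E\sum_{t\in J_{N-1}\cup J_N}f(t).
\]
Hence $2^{-N(1-\alpha)}\cp_N(w)\lesssim\delta^{-1}\sum_{t\in J_{N-1}\cup J_N}h(t)f(t)$, which is summable in $N$.
\end{proof}

\begin{lem}\label{lem:cross}
Start the walk at $(i,k)$, with $k$ uniformly distributed on $J_L$. For $a\ne b$ and any $N$, the probability that it makes a move $(a,t+1)\to(b,t)$ with $t\in J_N$ is $\lesssim2^{-N(1-\alpha)}\cp_N(w_{ab})$.
\end{lem}

\begin{proof}
Let $\bar g(t)$ be the probability of visiting time $t$. It vanishes for $t\ge2^{L+1}$. For smaller $t$, Theorem \ref{thm:green} gives $\bar g(t)\lesssim2^{L(\alpha-1)}+h(t)\lesssim h(t)$.

For $t\in J_N$, let $\nu(t)$ be the probability that the first move of the stated kind ends at $(b,t)$. We must bound $p=\sum_t\nu(t)$, and we may assume $p>0$. For $t\in J_N$, the Markov property and Theorem \ref{thm:green} give
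\[
\nu(t)\le\bar g(t+1)w_{ab}(t),\qquad\sum_{s\ge t}\nu(s)h(s-t)\lesssim\sum_{s\ge t}\nu(s)G_b(s,t)\le\bar g(t).
\]
So $\En_{w_{ab}}(\nu)\lesssim2^{-N(1-\alpha)}p$. On the other hand, $\En_{w_{ab}}(\nu)\ge p^2/\cp_N(w_{ab})$ by definition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consensus}]
(a) Suppose that $x_i^*\ne x_j^*$. Whenever $w_{ij}(t)>0$, (\ref{eq:fine}) gives
\[
\frac{F(t)}{w_{ij}(t)}\ge|x_i(t)-x_j(t)|\ge|x_i^*-x_j^*|-2C\,UF(t)-o(1).
\]
By Theorem \ref{thm:diss} and Lemma \ref{lem:thin}, $w_{ij}$ is not massive. The same holds for $w_{ji}$, so $i$ and $j$ are not adjacent.

(b) Number the components $1,2,\dots$, and let $\kappa(i)\le n$ be the number of the component of $i$. Take $k_0=2^{N_0}$ and the history $x_i(s)=\kappa(i)$, $s\le k_0$. By Lemma \ref{lem:cross}, a walk started uniformly in $J_L$, $L\ge N_0$, changes component by $\tau_{k_0}$ with probability
\[
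\lesssim\sum_{\kappa(a)\ne\kappa(b)}\ \sum_{N\ge N_0}2^{-N(1-\alpha)}\cp_N(w_{ab}).
\]
These are tails of convergent series. So we can choose $N_0$ such that the probability is at most $1/(3n)$ for all $L\ge N_0$. By optional stopping, the average of $x_i$ over $J_L$ is then within $1/3$ of $\kappa(i)$. Letting $L\to\infty$ gives $|x_i^*-\kappa(i)|\le1/3$.

(c) If $\W$ is connected, apply (a) and Lemma \ref{lem:max}(b) with $S=\V$. Otherwise apply (b).
\end{proof}

\subsection{Convergence Criterion}

Interactions that are too rare to produce agreement may still prevent opinions from settling.

\begin{thm}[Asymptotic Convergence]\label{thm:conv}
Assume (A1)--(A3). Every solution converges if and only if
\begin{equation}\label{eq:kato}
\lim_{k\to\infty}\sum_{k/2\le t<k}(1+k-t)^{\alpha-1}w_{ij}(t)=0
\end{equation}
for all $i,j$ in different components of $\W$.
\end{thm}

\begin{proof}
The sum in (\ref{eq:kato}) is $Uw_{ij}(k)$. Suppose that the solution of Theorem \ref{thm:consensus}(b) converges, and let $i,j$ lie in different components. Then there is $\delta>0$ with $F(t)\ge\delta w_{ij}(t)$ for large $t$. Theorem \ref{thm:diss} gives $UF\to0$, and hence (\ref{eq:kato}).

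Conversely, assume (\ref{eq:kato}), and let $S$ be a component. For $a\in S$ and $b\notin S$, the sequence $w_{ab}$ is not massive and $Uw_{ab}$ is bounded. So $\sum_t h(t)w_{ab}(t)<\infty$ by Proposition \ref{prop:cap}. By Theorem \ref{thm:green} and (\ref{eq:split}), the walk from $(i,k)$, $i\in S$, leaves $S$ by $\tau_T$ with probability at most
\[
\sum_{a\in S,\,b\notin S}\ \sum_{t=T}^{k-1}G_i(k,t+1)w_{ab}(t)\lesssim\sum_{a\in S,\,b\notin S}\Big(Uw_{ab}(k)+\sum_{t\ge T}h(t)w_{ab}(t)\Big).
\]
Thus $S$ is asymptotically closed. Theorem \ref{thm:consensus}(a) and Lemma \ref{lem:max}(b) finish the proof.
\end{proof}

\subsection{The Finite-Mean Threshold}\label{sec:dich}

In this subsection the kernel is arbitrary. No monotonicity or regularity is assumed.

\begin{thm}[Finite-Mean Threshold]\label{thm:dichotomy}
Let $q$ be any kernel.
\begin{itemize}
\item[(a)] If $\sum_mmq_m<\infty$, then under (A1) and (A2) every solution of (\ref{eq:sys}) converges. Every solution reaches consensus if and only if the pairs with $\sum_k(w_{ij}(k)+w_{ji}(k))=\infty$ form a connected graph.
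\item[(b)] If $\sum_mmq_m=\infty$, there is a meeting schedule for two agents for which (\ref{eq:HK}), with $d=1$, $\epsilon=1$, $k_0=0$ and $x(0)=(0,1)$, does not converge.
\end{itemize}
\end{thm}

\begin{proof}
(a) Here $\alpha=1$. By Proposition \ref{prop:cap}, a sequence is massive exactly when it is not summable. Summable weights satisfy (\ref{eq:kato}). Apply Theorems \ref{thm:consensus} and \ref{thm:conv}.

(b) Let $G^0$ be the Green function of one agent with gain $1$. By a diagonal argument, there is a sequence of times $k\to\infty$ along which $G^0(k,s)$ tends to a limit $g(s)$ for every $s$. Fatou's lemma in (\ref{eq:flux}) gives
\[
\sum_{s>t}g(s)\big(R(s-t)-R(s)\big)\le1 .
\]
Keep the terms $s\le t+L$ and let $t\to\infty$. This gives $(\liminf g)\sum_{m=1}^LR(m)\le1$ for every $L$. Since $\sum_mR(m)=\infty$, we have $\liminf g=0$. We can therefore choose $1\le s_1<k_1<s_2<k_2<\cdots$ inductively so that
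\[
g(s_l)\le2^{-l-3},\qquad\sum_{r\le l}G^0(k_l,s_r)\le\tfrac14 .
\]
Let the agents meet exactly at the times $s_l-1$. Their opinions stay in $[0,1]$, so they are neighbors at each meeting. Until the backward walk visits some $s_r$, it stays with one agent and moves as the one-agent walk. Hence $x_1(k_l)\le1/4$ and $x_2(k_l)\ge3/4$.

If the opinions converged, their limits would satisfy $x_2^*-x_1^*\ge1/2$, and $\mathcal Mx_1(k)\to0$ by dominated convergence. Along the meeting times we would get $x_1(k+1)-x_1(k)\to(x_2^*-x_1^*)/2\ne0$, a contradiction.
\end{proof}

\subsection{Bounded Confidence}

Since the weights in (\ref{eq:sys}) are arbitrary, they may be generated by the opinions themselves.

\begin{thm}[Bounded Confidence]\label{thm:HK}
Consider (\ref{eq:HK}) under (A3), in any dimension and norm, with any meeting schedule.
\begin{itemize}
\item[(a)] Along every trajectory, each opinion has a mean limit $x_i^*$. If $m_{ij}$ is massive, then $x_i^*=x_j^*$ or $\|x_i^*-x_j^*\|\ge\epsilon$.
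\item[(b)] A trajectory converges if and only if agents with different mean limits are neighbors only finitely often.
\item[(c)] Every trajectory whose history has diameter at most $\epsilon$ reaches consensus if and only if the pairs with massive $m_{ij}$ form a connected graph.
\end{itemize}
\end{thm}

\begin{proof}
Fix the weights and gains generated by a trajectory. Apply Theorems \ref{thm:diss} and \ref{thm:mean} to each coordinate, and let $F$ be summed over the coordinates. The mean limits exist, $\sum_t h(t)F(t)<\infty$, and (\ref{eq:fine}) holds in norm.

(a) Suppose that $0<\|x_i^*-x_j^*\|<\epsilon$, and let $\delta>0$ be small. For large $t$ with $UF(t)<\delta$, (\ref{eq:fine}) gives
\[
\tfrac12\|x_i^*-x_j^*\|\le\|x_i(t)-x_j(t)\|\le\epsilon .
\]
If also $m_{ij}(t)=1$, then $w_{ij}(t)\ge1/n$, so $F(t)\ge\delta$. By Lemma \ref{lem:thin}, $m_{ij}$ is not massive.

(b) If the trajectory converges, then $F(k)\le2\,UF(k+1)\to0$. So agents with different limits eventually cease to be neighbors. Conversely, if they do, each class of agents with a common mean limit is asymptotically closed, and Lemma \ref{lem:max}(b) applies.

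(c) The opinions stay in the convex hull of the history, so the confidence bound never removes a meeting. The weights then depend only on the schedule, and $m_{ij}/n\le w_{ij}\le m_{ij}$. By Proposition \ref{prop:cap}(a), the graph in the statement is $\W$. Apply Theorem \ref{thm:consensus}. For necessity, rescale the solution of its part (b) into a segment of length at most $\epsilon$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section the kernel is fractional. Examples \ref{ex:reg}--\ref{ex:burst} concern (\ref{eq:HK}), and ``guaranteed'' means for every starting time and every history of diameter at most $\epsilon$.

\begin{example}[Regular meetings]\label{ex:reg}
Suppose that $J_N$ contains $L$ meetings of a pair at mutual distances $\gtrsim2^N/L$. The uniform distribution on them has energy
\begin{equation}\label{eq:spread}
\lesssim\frac1L+\frac1L\sum_{l=1}^L\Big(\frac{l2^N}L\Big)^{\alpha-1}\lesssim\frac1L+2^{-N(1-\alpha)} .
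\end{equation}
Let two agents meet at the times $\lfloor l^\beta\rfloor$, $l\ge1$, where $\beta\ge1$. For large $N$, (\ref{eq:spread}) applies to all $L\asymp2^{N/\beta}$ meetings in $J_N$, and also $\cp_N\le L$. So consensus is guaranteed if and only if $\beta\le1/(1-\alpha)$. For the perfect squares the condition is $\alpha\ge1/2$. If $\beta>1/(1-\alpha)$, some trajectory does not even converge, by Theorem \ref{thm:conv}. Without memory, every $\beta$ gives consensus.
\end{example}

\begin{example}[Growing intervals between meetings]\label{ex:window}
Suppose that, for all large $k$, the meetings during $[k,k+Ck^\alpha]$ form a connected graph on $\V$. Then consensus is guaranteed. Indeed, fix a cut. For large $N$, the block $J_N$ contains $\gtrsim2^{N(1-\alpha)}$ such windows at mutual distances $\gtrsim2^{N\alpha}$. Each holds a meeting across the cut, and some pair accounts for a fraction $n^{-2}$ of them. By (\ref{eq:spread}), that pair has $\cp_N\gtrsim2^{N(1-\alpha)}$. One pair does so for infinitely many $N$, so a massive pair crosses every cut.

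The exponent $\alpha$ cannot be increased. The schedule of Example \ref{ex:reg} has gaps $O(k^{1-1/\beta})$, and it fails as soon as $1-1/\beta>\alpha$.
\end{example}

\begin{example}[Meetings in bursts]\label{ex:burst}
Let $\lambda>1/(1-\alpha)$. Let two agents meet at the first $L_N=\lceil2^NN^{-\lambda}\rceil$ times of each $J_N$, $N\ge1$. Every probability vector on these times has energy at least $L_N^{\alpha-1}$. So the series (\ref{eq:wiener}) is $\lesssim\sum_NN^{-\lambda(1-\alpha)}<\infty$, and consensus is not guaranteed. Yet the agents meet on the order of $k/(\log k)^\lambda$ times before time $k$, while order $k^{1-\alpha}$ meetings suffice in Example \ref{ex:reg}.
\end{example}

\begin{example}[Decaying weights]
In (\ref{eq:sys}), take $c_i\equiv1$ and put $w_{ij}(k)=\gamma(1+k)^{-\beta}$ on the edges of a fixed connected undirected graph. Here $n\ge2$, $\beta\ge0$, and $\gamma>0$ is small enough for (A1). Then $Uw_{ij}(k)\lesssim k^{\alpha-\beta}$. By Proposition \ref{prop:cap}, these weights are massive if and only if $\beta\le\alpha$. Hence all solutions converge for every $\beta$, and all reach consensus if and only if $\beta\le\alpha$. The memoryless threshold is $\beta\le1$.
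\end{example}

\begin{example}[A common order is needed]\label{ex:hetero}
Give agents $1$ and $3$ the order $\alpha$, and agent $2$ an order $\alpha'\in(\alpha,1)$. Take $c_i\equiv1$ and $x(0)=(0,0,1)$. At each time, link agent $2$ symmetrically to one of the other two, with weight $w(t)=\gamma(1+t)^{-\alpha'}$. For small $\gamma$, (\ref{eq:duhamel}) and (\ref{eq:split}) give $x_1\le1/10$ and $x_3\ge9/10$ at all times, whichever links are chosen.

Suppose that agent $2$ is linked to agent $1$ from some time on. By convexity, $z=(x_2-1/10)_+$ then satisfies (\ref{eq:scalar}) with order $\alpha'$ and $e\le-wz$. So (\ref{eq:duhamel}) gives $\sum_tz(t)/(1+t)<\infty$. By Kronecker's lemma, the running average of $x_2$ eventually falls below $1/5$. At that moment, switch the link to agent $3$ until, by the same argument, the average exceeds $4/5$. Repeating this forever gives a solution in which $x_2$ has no mean limit.
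\end{example}

\section{Conclusion}

For cut-balanced averaging with a common fractional memory, and with self-weights and gains bounded below, we have characterized the networks that guarantee consensus and those that guarantee convergence. The total interaction weight of the memoryless theory is replaced by a Wiener series of capacities, and convergence in mean takes the place of unconditional convergence. Among all common kernels, unconditional convergence survives exactly when the mean is finite.

Two questions remain open here. One is the consensus criterion for kernels of infinite mean other than the fractional ones. The other is the case of agents with different orders, where Example \ref{ex:hetero} shows that even mean limits can fail to exist.

\end{document}
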